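# Learning Fourier Sparse Set Functions under Low-Degree Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Amrollahi, Zandieh, Kapralov and Krause learn the $k$ dominant Fourier coefficients of degree at most $d$ of a set function on $n$ elements, with an $\ell_2/\ell_2$ guarantee, from $O(kd\log n\log(d\log n))$ queries. We show that how far this can be improved depends on the degree $D$ of the whole function, noise included. Fix $d$, the accuracy and $\varepsilon>0$. For $n^{\varepsilon}\le k\le n^{d-\varepsilon}$ and $\log^3 n\le D\le n$, we prove that the adaptive query complexity is $\Theta(k\log D)$. Non-adaptive algorithms need $\Omega(k\log n)$ queries throughout this range. The lower bound uses a Gaussian noise whose spectrum is nearly invariant under multiplication by a random character. The upper bound concerns queries only, and our algorithm does not run in polynomial time.

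## 1 Introduction

How complicated must the noise be before it makes a set function harder to learn? Can a learner that chooses its queries adaptively exploit simple noise? These questions arise because the noise in a set function is often structured. When we look for the heaviest edges of a graph by observing cuts, the noise consists of the light edges and has degree two. For a sum of decision trees, its degree is at most the depth.

Amrollahi et al. [1] showed that a degree bound on the *signal* reduces the number of queries. They allow arbitrary noise, and remark that their bound is optimal up to its last factor. We study what a degree bound on the *noise* is worth.

**Related work** Stobbe and Krause [14] learn sparse set functions by compressive sensing, and [1] uses hashing. Without noise, weighted graphs and hypergraphs of constant rank can be learned from $O(k\log n/\log k)$ additive queries [3, 2]. See [5] for noiseless recovery in the Möbius basis at larger degrees.

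With noise, Price and Woodruff [13] prove that non-adaptive $\ell_2/\ell_2$ recovery in dimension $N$ takes $\Omega(k\log(N/k))$ linear measurements. For fixed $d$ and $k\le n^{d-\varepsilon}$, non-adaptive learners therefore need $\Omega(k\log n)$ queries even when the noise has degree $d$. Adaptivity reduces the number of measurements to $O(k\log\log(N/k))$ [9, 10], but those algorithms use linear measurements that a value oracle does not provide. For adaptive Fourier samples, Hassanieh et al. [8] prove a lower bound of $\Omega(k\log(N/k)/\log\log N)$. Their noise occupies the entire spectrum and is independent at distinct points. Low-degree noise is correlated at nearby points, so a learner can partly cancel it.

**Our results** Fix $d$ and the accuracy, let $D$ bound the degree of the function, and let $n^\varepsilon\le k\le n^{d-\varepsilon}$. We prove that $\Theta(k\log D)$ adaptive queries are necessary and sufficient whenever $\log^3n\le D\le n$. Thus noise of degree $n^{0.01}$ already makes the bound of [1] optimal up to a factor $\log\log n$, even against adaptive learners. For noise of degree $\log^3n$, the answer is $\Theta(k\log\log n)$, a full factor $\log n$ below that bound. For $D<\log^3 n$ our upper bound remains $O(k\log\log n)$, and we do not claim that it is tight there.

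## 2 Problem Statement

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$ and write $x=\sum_f\widehat x_f\chi_f$, where $\chi_f(t)=(-1)^{\langle f,t\rangle}$. The degree of $x$ is the largest $|f|$ with $\widehat x_f\ne0$. We write $\log$ for $\log_2$.

**Definition 1** (Head and tail). The *head* of $\widehat x$ consists of its $k$ largest coefficients with $|f|\le d$. All other coefficients form the *tail*, and $\mathrm{Err}(\widehat x,k,d)$ is the sum of their squares.

We consider the following problem, for $1\le d\le D\le n$.

> **Input:** oracle access to $x:\mathbb F_2^n\to\mathbb R$ of degree at most $D$
>
> **Output:** $x'$ of degree at most $d$ with $\|\widehat{x'}-\widehat x\|_2^2\le(1+\delta)\,\mathrm{Err}(\widehat x,k,d)$  (1)

The case $D=n$ is the robust problem of [1]. Algorithms may be randomized and adaptive, and must succeed with probability $9/10$. Throughout, $d$, $\delta\in(0,1]$ and $\varepsilon>0$ are fixed, implicit constants may depend on them, and $n$ is sufficiently large.

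## 3 Lower Bound and Analysis

We prove the first theorem below in this section and the second in Section 4.

**Theorem 2.** *If $k\le n^{d-\varepsilon}$ and $\log^3n\le D\le n$, every algorithm for problem (1) makes $\Omega(k\log D+k\log n/\log(2k))$ queries.*

**Theorem 3.** *Problem (1) can be solved with $O(k\log n)$ queries. Moreover, there is $c=c(d)>0$ such that, if $D\log n\le k^c$, it can be solved with $O(k\log D+k\log\log n+k\log n/\log k)$ queries.*

**Corollary 4.** *If $n^\varepsilon\le k\le n^{d-\varepsilon}$ and $\log^3n\le D\le n$, the query complexity of problem (1) is $\Theta(k\log D)$.*

Indeed, when the second bound of Theorem 3 does not apply in this range, $\log D=\Omega(\log n)$ and the first bound suffices.

**Remark:** The second bound of Theorem 3 cannot hold for all $D$ and $k$. Let $k\le\sqrt n$ be odd, $D=k$ and $\delta\le1/4$. Let $x$ be the $\pm1$-valued majority of a random $k$-set $S$. Its linear coefficients on $S$ equal some $a$ with $ka^2\ge2/\pi$ [11], so a correct output has squared error below $0.46$. The output therefore has at most $74k$ linear coefficients above $a/10$, and at least $k/10$ of them lie in $S$. A fixed output has this property with probability at most $2^k(74k/n)^{k/10}$. Each answer is one bit, so $\Omega(k\log n)$ queries are needed.

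### 3.1 The hard distribution

Take $d$ disjoint subsets of $[n]$, each of size $\lfloor n/d\rfloor$. From their transversals form $k$ disjoint *blocks* of $N=\lfloor\lfloor n/d\rfloor^d/k\rfloor$ frequencies each. Then $N=\Omega(n^\varepsilon)$, and $kN\ge n^d/C_d$ for a constant $C_d\ge 1$. Draw $S=(S_1,\dots,S_k)$ with $S_j$ uniform in block $j$, independently. The signal is $s=\sum_j\chi_{S_j}$.

For a large constant $C_0$, set
$$\rho=\min\left\{\left\lfloor \frac{D}{C_0\log^2n}\right\rfloor,\ \lfloor\sqrt N\rfloor\right\},\qquad J_0=d\rho,\qquad c_J=\frac{e^{-J/J_0}}{J_0}.$$
Note that $\log\rho=\Omega(\log D)$. Let $\nu_J$ be the law of the sum of $J$ independent uniform standard basis vectors of $\mathbb F_2^n$. The measure $w=\sum_{J=0}^Dc_J\nu_J$ has mass at most $2$.

The noise $\xi$ has independent coefficients $\widehat\xi_f\sim\mathcal N(0,\eta^2w(f))$, where $\eta^2=k/500$. The input is $x=s+\xi$, which has degree at most $D$.

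For $\beta:\mathbb F_2^n\to\mathbb R$ and a measure $P$ on frequencies, write
$$\langle\beta,x\rangle=\sum_t\beta(t)x(t),\qquad\|\beta\|_P^2=\sum_fP(f)\langle\beta,\chi_f\rangle^2 .$$
The combination of queries described by $\beta$ has noise variance $\eta^2\|\beta\|_w^2$.

### 3.2 Multiplying by a character

We first show that no short combination of queries cancels the noise completely. The argument is the partial identification argument of Wigderson and Yehudayoff [15].

**Claim 5.** *If $\beta$ is supported on $m\le n^{d+1}$ points, then $\|\beta\|_w^2\ge e^{-O(\log^2n)}\|\beta\|_\infty^2$. The implicit constant does not depend on $C_0$.*

*Proof.* Let $\mu$ be the largest absolute sum of $\beta$ over a subcube of codimension at most $\log m$. We show by induction on $m$ that $\|\beta\|_\infty\le m^{\log m}\mu$. The case $m=1$ is clear.

Suppose a support point $t$ agrees in some coordinate with at most $m/2$ support points. Induction on that half-cube gives $|\beta(t)|\le m^{\log m-1}\mu$. At most one support point lacks such a coordinate, since any two points disagree somewhere. For that point, summing over the whole cube gives $|\beta(t)|\le\mu+(m-1)m^{\log m-1}\mu\le m^{\log m}\mu$.

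The indicator of a subcube is a signed average of characters on its fixed coordinates. So some $f$ with $|f|\le\log m$ has $|\langle\beta,\chi_f\rangle|\ge\mu$. Finally, $w(f)\ge c_{|f|}n^{-|f|}=e^{-O(\log^2n)}$. ∎

The next lemma is the main step. In its application, $P$ describes the learner's current beliefs about the signal. The averaging over sign changes is modelled on Oppenheim's inequality for Hadamard products [12].

**Lemma 6.** *Let $P$ be a measure on the transversals with mass at most $1$ and $P(f)\le\rho/n^d$ for all $f$. For every $\beta$ supported on at most $n^{d+1}$ points, there is $g\in\mathbb F_2^n$ such that*
$$\|\chi_g\beta\|_w^2+\|\chi_g\beta\|_P^2=O(\|\beta\|_w^2).$$

*Proof.* For $a\in[n]^d$, put $\varphi(a)=n^dP(f)$ if $a$ lists a transversal $f$ in order, and $\varphi(a)=0$ otherwise. Then $\varphi\le\rho$, and $\mathbb E\varphi\le1$ under the uniform distribution.

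Draw uniform tuples $a_1,\dots,a_\rho$ conditioned on $\sum_j\varphi(a_j)\le2\rho$. This event has probability at least $1/2$. Draw $J'$ further uniform indices, where $J'$ is uniform in $\{0,\dots,J_0-1\}$. Let $g$ be the sum of the basis vectors of all $J_0+J'$ indices, and let $w'$ be its law. Since $\langle\chi_g\beta,\chi_f\rangle=\langle\beta,\chi_{f+g}\rangle$, the left side of the lemma has expectation $\|\beta\|^2_{w*w'}+\|\beta\|^2_{P*w'}$.

We have $w'\le\frac2{J_0}\sum_{J=J_0}^{2J_0-1}\nu_J$ pointwise. Hence
$$w*w'\le2e^2\sum_{J\ge0}c_J\nu_J .$$

The measure $P*w'$ arises by adding one more tuple $a_0$ with density $\varphi$. The joint density of $a_0,\dots,a_\rho$ is at most
$$2\varphi(a_0)\cdot\mathbf 1\Big[\sum_{j=0}^\rho\varphi(a_j)\le3\rho\Big].$$
Permuting the tuples does not change their sum, so we may average this density over all permutations. The average is at most $6\rho/(\rho+1)\le6$. Therefore
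$$P*w'\le\frac6{J_0}\sum_{J=J_0+d}^{2J_0+d-1}\nu_J\le6e^3\sum_{J\ge0}c_J\nu_J .$$

In both bounds, the terms with $J\le D$ contribute $O(\|\beta\|_w^2)$. The other terms have total mass $O(e^{-D/J_0})=O(e^{-C_0\log^2n/d})$, and $\langle\beta,\chi_f\rangle^2\le n^{2d+2}\|\beta\|_\infty^2$ for all $f$. By Claim 5, they also contribute $O(\|\beta\|_w^2)$ once $C_0$ is large. ∎

### 3.3 Counting information

**Proof of Theorem 2:** On the noiseless input $s$, the algorithm must identify one of $N^k$ functions from answers that take at most $k+1$ values. This standard count gives $\Omega(k\log n/\log(2k))$.

For the term $k\log D$, consider an algorithm with $m\le k\log n$ queries, as otherwise there is nothing to prove. Fix its coins so that it succeeds on $x=s+\xi$ with probability at least $9/10$. We may assume that its queries $t_1,\dots,t_m$ are distinct.

*Free guesses.* Put $\rho'=\rho/C_d$. Before each query, and after the last one, we extend the history by the following process, which the algorithm ignores. While some unrevealed block $j$ contains an $f$ with
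$$p=\Pr[S_j=f\mid\text{history}]>\rho'/N,$$
we record whether $S_j=f$. If it is, block $j$ becomes *revealed*. This resembles the density-restoring step in [7]. Let $H$ be the final history and $F$ the number of revealed blocks.

With probability at least $0.8$, the algorithm succeeds and $\|\widehat\xi\|_2^2\le k/25$. In that case $\|\widehat{x'}-\widehat s\|_2^2\le(1+\sqrt2)^2k/25\le k/4$. A block in which the largest output coefficient is not at $S_j$ contributes at least $1/2$ to this error. So the algorithm identifies at least $0.4k$ blocks in expectation. Unrevealed blocks account for at most $k\rho'/N\le0.1k$ of these. Hence $\mathbb EF\ge0.3k$.

*Predicting an answer.* By Claim 5, Gram–Schmidt in the norm $\|\cdot\|_w$ gives orthonormal $\beta_1,\dots,\beta_m$, with $\beta_\tau$ supported on $t_1,\dots,t_\tau$ and $\beta_\tau(t_\tau)\ne0$. Given the past, the $\tau$-th answer is equivalent to $y_\tau=\langle\beta_\tau,x\rangle$. Given the past and $S$, this has law $\mathcal N(\zeta_\tau,\eta^2)$, where $\zeta_\tau=\langle\beta_\tau,s\rangle$.

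Just before query $\tau$, put $P(f)=\Pr[S_j=f\mid\text{history}]/k$ for each $f$ in an unrevealed block $j$. The guesses ensure that Lemma 6 applies to $P$ and $\beta_\tau$. Let $\alpha=\pm\chi_g\beta_\tau$, with the sign chosen so that $\alpha(t_\tau)=\beta_\tau(t_\tau)$. Then
$$\beta_\tau=\alpha+\sum_{i<\tau}b_i\beta_i,\qquad\sum_ib_i^2=\|\beta_\tau-\alpha\|_w^2=O(1),\qquad\|\alpha\|_P^2=O(1).$$
Both $\alpha$ and $b$ are functions of the history.

Now introduce an observer with side information that is not part of the history. The observer receives a uniformly random $R\subseteq[k]$ and the values $S_R$. After each query $i$, it also receives $Z_i=\zeta_i+\eta G_i$, with a fresh standard normal $G_i$. It predicts $\zeta_\tau$ by
$$\zeta'_\tau=\sum_{i<\tau}b_iZ_i+\sum_{j\text{ revealed}}\langle\alpha,\chi_{S_j}\rangle+2\sum_{j\in R\text{ unrevealed}}\langle\alpha,\chi_{S_j}\rangle .$$
The error is $\eta\sum_ib_iG_i+\sum_{j\text{ unrevealed}}\pm\langle\alpha,\chi_{S_j}\rangle$, with signs determined by $R$. Since $R$ and $G$ are independent of $(S,H)$,
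$$\mathbb E(\zeta'_\tau-\zeta_\tau)^2=\eta^2\,\mathbb E\sum_ib_i^2+k\,\mathbb E\|\alpha\|_P^2=O(\eta^2).$$

*The information bound.* The quantity $I(S;H,Z\mid R,S_R)$ is at most the expected relative entropy between the law of $(H,Z)$ given $S$ and any model that depends only on $(R,S_R)$. We use the following model.

- It draws $y_\tau$ and $Z_\tau$ independently from $\mathcal N(\zeta_\tau',\eta^2)$. This costs $\mathbb E(\zeta'_\tau-\zeta_\tau)^2/\eta^2=O(1)$ nats.
- It answers a guess about a block in $R$ correctly, at no cost.
- It answers any other guess "yes" with probability $p$. In expectation this costs the binary entropy $\mathsf h(p)$.

A guess concerns a block outside $R$ with probability $1/2$, independently of $H$. Thus
$$I(S;H\mid R,S_R)\le O(m)+\tfrac12\,\mathbb E\sum_{\text{guesses}}\mathsf h(p).$$
The blocks are independent, so $I(S;H)\le I(S;H\mid S_R)+I(S;H\mid S_{[k]\setminus R})$ for every fixed $R$. Also $\mathsf h(p)\le p\ln(eN/\rho')$ and $\mathbb E\sum p=\mathbb EF$. Finally, $H$ determines the revealed blocks. Together these give
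$$\mathbb EF\cdot\ln N\le I(S;H)\le O(m)+\mathbb EF\cdot\ln(eN/\rho').$$
Hence $m=\Omega(\mathbb EF\cdot\ln(\rho'/e))=\Omega(k\log D)$. ∎

## 4 Algorithm and Analysis

Put $\Lambda=D\log n$. The algorithm first spends $O(\log\Lambda)$ queries per coefficient on hashing, which discards all but a $1/\mathrm{poly}(\Lambda)$ fraction of the candidate frequencies. This is enough to make differences at nearby points informative. It then uses such differences to locate many coefficients at once.

### 4.1 Preliminaries

**Definition 7** (Load and derivative). For $S\subseteq[n]$, let
$$\lambda_S(x)=\sum_{f\supseteq S}\min(1,\widehat x_f^{\,2}),\qquad\partial_Sx=\sum_{f\supseteq S}\widehat x_f\chi_f .$$
The *load* of $x$ is $\lambda(x)=\lambda_\emptyset(x)$.

A value of $\partial_Sx$ costs $2^{|S|}$ queries. The degree bound gives
$$\sum_{|S|\le d}\lambda_S(x)\le\Lambda^d\lambda(x).\tag{2}$$

Suppose $X=\sum_fa_fI_f\epsilon_f$. Here each $I_f$ is an indicator of mean at most $p$, and the signs $\epsilon_f$ satisfy $\mathbb E\epsilon_f\epsilon_{f'}=0$ for $f\ne f'$, given the indicators. Jensen's inequality and subadditivity of $\min(1,\cdot)$ give
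$$\mathbb E\min(1,X^2)\le p\sum_f\min(1,a_f^2).\tag{3}$$
In particular, $\mathbb E_t\min(1,\partial_Sx(t)^2)\le\lambda_S(x)$.

We use the hashing of [1, Claims 8 and 9]. For $\sigma\in\mathbb F_2^{n\times b}$ and $a\in\mathbb F_2^n$, the $B=2^b$ queries $x(\sigma t+a)$ give, as signed averages, all bucket values
$$u^a(j)=\sum_{\sigma^\top f=j}\widehat x_f\chi_f(a).$$
For uniform $\sigma$, two distinct frequencies collide with probability $1/B$. If $a$ is also uniform, (3) gives
$$\Pr\big[|u^a(\sigma^\top f)-\widehat x_f\chi_f(a)|\ge1/4\big]\le16\lambda(x)/B.\tag{4}$$

**Claim 8.** *If $|\widehat x_S|\ge1/2$, then $\Pr_t[|\partial_Sx(t)|\ge1/4]\ge1/(128\lambda_S(x))$.*

*Proof.* Apply (4) to $\partial_Sx$ with $32\lambda_S\le B\le64\lambda_S$. With probability at least $1/2$, a signed average of its values at $B$ uniformly distributed points has magnitude at least $1/4$. A union bound over these points finishes the proof. ∎

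### 4.2 Filtering

Our first primitive learns a short fingerprint of each large frequency. It protects the fingerprint with an error-correcting code, as in [6].

**Lemma 9.** *There are a constant $C_1$ and a procedure* FILTER$(x,K,\rho)$, *for $K\ge1$ and $\rho\ge2$, that makes $O(K\log\rho)$ queries and returns $\mathcal F\subseteq\{f:|f|\le d\}$ such that:*

1. *If $\lambda(x)\le K$, each $f$ with $|f|\le d$ and $|\widehat x_f|\ge1/2$ lies in $\mathcal F$ with probability at least $9/10$.*
2. *For any fixed weights $\omega_f\ge0$ of total $W$, there is a random set $\mathcal T$ of size at most $C_1K$ with $\mathbb E\sum_{f\in\mathcal F\setminus\mathcal T}\omega_f\le W/\sqrt\rho$.*

*Proof.* Round $\rho$ up to a power of two, and hash into $B\in[C_1K/2,C_1K]$ buckets. Draw a uniform $\sigma'\in\mathbb F_2^{n\times\log\rho}$ and split each bucket into *cells* according to $\sigma'^\top f$.

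Let $g_1,\dots,g_r$, with $r=O(\log\rho)$, be the generator columns of a binary linear code of dimension $\log\rho$ and relative distance at least $1/4$. In each bucket, compare the signs of $u^a$ and $u^{a+\sigma'g_i}$ for all $i$, and decode the resulting word. This selects one cell per bucket. Let $\mathcal F$ consist of the frequencies of weight at most $d$ in the selected cells.

For $f$ as in part 1, (4) shows that the $i$-th bit differs from $\langle\sigma'^\top f,g_i\rangle$ with probability at most $32K/B$. By Markov's inequality, decoding fails with probability at most $256K/B\le1/10$.

For part 2, let $\mathcal T$ contain the element of largest weight in each selected cell. Let $\mathrm{res}(C)$ be the total weight of a cell $C$ minus its largest weight. Then
$$\mathrm{res}(C)^2\le\sum_{f,f'\in C,\ f\ne f'}\omega_f\omega_{f'}.\tag{5}$$
Summed over all cells, the right side has expectation at most $W^2/(B\rho)$. Now apply Cauchy–Schwarz to the $B$ selected cells. ∎

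Take $\rho=(n+1)^{2d}$ and give each frequency of weight at most $d$ the value $\omega_f=1$. We obtain a list of expected size $O(K)$ from $O(K\log n)$ queries. We call this the *full filter*.

### 4.3 Recovery from subset sums

Next we find large entries of a vector from subset sums. We combine the repeated shrinking of [9] with the Littlewood–Offord method used for graph reconstruction in [3, 2].

**Claim 10.** *Let $M$ be large, $a\in\mathbb R^M$, and $A$ a uniform sign matrix with $M$ columns and $m=\lceil16M/\log M\rceil$ rows. With probability at least $1-1/M$, every entrywise product $v=\Delta\circ a$ with $\Delta\in\{0,\pm1\}^M$ satisfies $\|Av\|_\infty\ge\|v\|_\infty/(4M)$.*

*Proof.* Scale $v$ so that $\|v\|_\infty=1$. By Erdős's inequality [4], a random signed sum with $s$ terms of magnitude at least $\mu$ lies in $(-\mu,\mu)$ with probability at most $s^{-1/2}$. So a vector $v$ with more than $M^{1/4}$ entries of magnitude at least $1/(4M)$ fails with probability at most $M^{-m/8}\le4^{-M}$. There are at most $3^M$ such vectors.

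Every other $v$ has $\|v\|_1\le M^{1/4}+1$. By Hoeffding's inequality, with probability at least $1-1/(2M)$, all pairs of distinct columns have inner product at most $m/(4M^{1/4})$ in magnitude. Correlating $Av$ with the column of a largest entry of $v$ then gives $\|Av\|_\infty\ge1/2$. ∎

**Lemma 11.** *Let $\log^2n\le B\le n$, $J\subseteq[n]$ and $z\in\mathbb R^J$. There is a procedure* SIEVE$(B)$ *that asks for $O(B\log\log B+B\log n/\log B)$ sums $\sum_{i\in U}z_i$ and returns $O(B)$ indices, such that:*

1. *Suppose that, for some unknown $\mu>0$, we have $\sum_i\min(1,z_i^2/\mu^2)\le B$ and the oracle is a fixed function with error at most $\mu B^{-4}$. Then each $i$ with $|z_i|\ge\mu$ is returned with probability at least $0.99$.*
2. *The procedure's coins determine $O(\log n)$ partitions of $J$, each with at most $B^{34}$ parts. Every queried set is a union of parts of one of them.*

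*Proof.* Let $M_0$ be a large constant power of two, and let $M_{\ell+1}=M_\ell^2$. Let $L$ be maximal with $M_L\le B$. Put $r_\ell=32\log M_\ell$ for $\ell<L$, and $r_L=32\lceil\log n\rceil$.

Hash the indices independently into $B'$ buckets, where $B'=\Theta(B)$ is a sufficiently large multiple of $M_L$. Draw independent signs $\phi_{\ell,r}(i)$ for $0\le r\le r_\ell$. Each bucket $b$ keeps a set $C_b$, initially the whole bucket. At level $\ell$, write $v_r(b)=\sum_{i\in C_b}\phi_{\ell,r}(i)z_i$. Note that a signed sum costs two queries.

- At level $0$, query every $v_r(b)$ and set $\theta_r(b)=\mathrm{sign}(v_r(b)v_0(b))$.
- At level $\ell\ge1$, divide the buckets into groups of $M=M_\ell$. In each group, query the entries of $v_0$, obtaining a vector $a$. Draw $A$ as in Claim 10 and query $Av_r$ for each $r\ge1$. Choose $\theta_r\in\{\pm1\}^M$ so that $A(\theta_r\circ a)$ is closest to the answers in maximum norm.

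After level $\ell$, keep in $C_b$ the indices with $\phi_{\ell,r}(i)\phi_{\ell,0}(i)=\theta_r(b)$ for all $r\ge1$. At the end, return the sets that are singletons. Each level costs $O(B)$ queries, except the last, which costs $O(B\log n/\log B)$.

A *level-$\ell$ cell* is a class of indices that share their bucket and all sign products of earlier levels. Each bucket has $\rho_\ell=2^{r_0+\dots+r_{\ell-1}}$ such cells, and $M_\ell^{16}\le\rho_\ell\le B^{32}$ for $1\le\ell\le L$. Splitting the level-$L$ cells by the value of a single $\phi_{\ell,r}$ gives the partitions in part 2.

For part 1, scale to $\mu=1$ and fix $i^*$ with $|z_{i^*}|\ge1$. By (3), $i^*$ is lost at level $0$ with probability at most $4(r_0+1)B/B'\le1/200$.

Consider the group of $i^*$ at level $\ell\ge1$. The *leader* of a cell is $i^*$ if the cell contains it, and otherwise the index of its largest entry. A cell is *clean* if, for every $r$, its other indices have signed sum at most $M^{-3}$ in magnitude.

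Use the weights $\omega_i=\min(1,z_i^2)$. For a cell without $i^*$ and a fixed $r$, the condition fails with probability at most $3M^{12}\mathrm{res}(C)^2$. This is a fourth moment bound if $\mathrm{res}(C)<1$, and is trivial otherwise. By (5), the sum of $\mathrm{res}(C)^2$ over these cells in one bucket has expectation at most $1/\rho_\ell$. For the cell of $i^*$, (3) bounds the failure probability by $M^6/\rho_\ell$. There are $M$ buckets and at most $M^2$ values of $r$. So all cells of the group are clean with probability at least $1-4/M$.

In that case, the leaders' sign products $\theta_r^*$ fit the answers within $3M^{-2}$. Hence $\|A((\theta_r-\theta_r^*)\circ a)\|_\infty\le6M^{-2}$, and Claim 10 gives $\|(\theta_r-\theta_r^*)\circ a\|_\infty\le24/M$. The bucket of $i^*$ has $|a_b|\ge1/2$, so $i^*$ is kept.

The total failure probability is at most $1/200+\sum_{\ell\ge1}5/M_\ell+n2^{-r_L}\le0.01$. The last term accounts for a final set that is not a singleton. ∎

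### 4.4 Extending prefixes

In Sections 4.4 and 4.5 we assume that $\Lambda\le K^{2c}$ and $K\le n^{d+1}$. The constant $c=c(d)$ is chosen last, so that every fixed power of $\Lambda$ below is dominated by every fixed positive power of $K$ below. Put
$$\Gamma=\Lambda^{d+1},\qquad Q(K)=K\log\Lambda+K\log n/\log K .$$

Given a short list of sets $P$, Algorithm 1 finds the large coefficients of the form $P\cup\{i\}$. High-degree noise can make the corresponding derivative vanish at most points. The algorithm therefore tries many base points, and stays at one only while it keeps finding new indices.

---

**Algorithm 1** EXTEND

**input:** oracle $x$, load bound $K$, a family $\mathcal P$ of at most $K^{1-\gamma}$ sets of size less than $d$, where $\gamma\in(0,1/d]$ depends only on $d$.

**output:** the sets $P\cup\{i\}$ of all accepted pairs $(P,i)$.

1. Set $B=\lceil K^{\gamma/200}\rceil$, $\mu_*=\Gamma^{-7}$ and $\mathcal F=\text{FILTER}(x,K,\Gamma^{44})$.
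2. For each $P\in\mathcal P$, set $\mathcal R=\{i\notin P:P\cup\{i\}\in\mathcal F\}$ and perform $\Gamma^7$ rounds of steps 3–6.
3. Draw a uniform point $t$ and a uniform power of two $R\le n$. Assign each $i\in\mathcal R$ independently to one of $R$ classes. Write $z_i=\partial_{P\cup\{i\}}x(t)$.
4. On each class in turn, run SIEVE$(12B)$, answering a query $U$ by $\frac12(\partial_Px(t)-\partial_Px(t+U))$.
5. Evaluate $z_i$ for each returned index $i$. If $|z_i|\ge\mu_*$, accept $(P,i)$ and remove $i$ from $\mathcal R$.
6. End the round as soon as more than half of the classes processed in it have given fewer than $B/4$ acceptances each.

Halt if the total number of acceptances ever exceeds $(dC_1+1)K$.

---

The answers in step 4 are only approximately subset sums of $z$. Call a class *corrupted* if some set allowed by Lemma 11(2) would be answered with error above $\mu_*(12B)^{-4}$.

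**Claim 12.** *Condition on the past and on $R$, and suppose $R\ge16D(12B)^{34}$. A given class is corrupted with probability at most*
$$\lambda_PD^2/R^2+O\big(\Lambda B^{38}\sqrt{\lambda_P}/(R\mu_*)\big).$$

*Proof.* The class $J$ is independent of $t$. Let $o_f(U)\in\{0,1\}$ be the parity of $|f\cap U|$. The error on $U\subseteq J$ is
$$\sum_{f\supseteq P}\widehat x_f\chi_f(t)\big(o_f(U)-|f\cap U|\big).$$
Only frequencies with $|f\cap J|\ge2$ contribute. Except with probability $\lambda_PD^2/R^2$, all of them have $|\widehat x_f|\le1$. So restrict all sums to such coefficients.

Fix one of the partitions, with $Y\le(12B)^{34}$ parts. If $U$ is a union of parts, then
$$o_f(U)=\sum_{\mathcal A}(-2)^{|\mathcal A|-1}\prod_{V\in\mathcal A}o_f(V),$$
where $\mathcal A$ ranges over the nonempty families of parts inside $U$. Absorb $-|f\cap V|$ into the term of $\{V\}$. The error then becomes $\sum_{\mathcal A}X_{\mathcal A}$, where $X_{\mathcal A}$ does not depend on $U$.

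Since $\mathbb E\binom{|f\cap J|}r\le(D/R)^r$, Parseval's identity gives $\mathbb E\sum_{|\mathcal A|=r}X_{\mathcal A}^2\le\lambda_P(4D/R)^r$ for $r\ge2$. For $r=1$ the bound is $\lambda_P(4D/R)^2$, because $(o_f(V)-|f\cap V|)^2\le4\binom{|f\cap V|}2$.

There are at most $Y^r$ families of size $r$, so Cauchy–Schwarz gives $\mathbb E\sum_{\mathcal A}|X_{\mathcal A}|=O(\sqrt{\lambda_P}\,DY/R)$. This sum bounds the errors of all $U$ at once. Apply Markov's inequality and a union bound over the partitions. ∎

**Lemma 13.** EXTEND *makes $O(Q(K))$ queries and returns $O(K)$ sets. Each set $S$ is returned with probability at most $d\,\Gamma^{21}\lambda_S(x)$. If $\lambda(x)\le K$, it misses in expectation only $O(K/\Lambda)$ of the sets $P\cup\{i\}\in\mathcal F$ with $P\in\mathcal P$, $i\notin P$ and coefficient of magnitude at least $1/2$.*

*Proof.* A round with $j$ acceptances processes at most $1+8j/B$ classes. So $\Gamma^7|\mathcal P|+O(K/B)=O(K/B)$ classes are processed in total. Lemmas 9 and 11 now give the query bound. A set $S$ takes part in at most $d\Gamma^7$ rounds. By (3), it is accepted in each with probability at most $\lambda_S/\mu_*^2$, even given $\mathcal F$.

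Now assume $\lambda(x)\le K$. Take $\mathcal T$ from Lemma 9 for the weights $\lambda_S$, $|S|\le d$, whose total is at most $K\Gamma/\Lambda$ by (2). The expected number of acceptances outside $\mathcal T$ is at most $dK/\Lambda$. Early halting therefore has probability at most $d/\Lambda$. Since at most $4K$ coefficients have magnitude at least $1/2$, we may ignore early halting. We may also ignore the at most $K/\Lambda$ sets with $\lambda_S>\Gamma$.

Fix $\mathcal F$ and $P$. With $S$ ranging over the sets $P\cup\{i\}\in\mathcal F$, define
$$\kappa_P=\sum_{S\in\mathcal T}1+\sum_{S\notin\mathcal T}\lambda_S/\mu_*^2+\lambda_P+K^{\gamma/2}.$$
Then $\mathbb E\sum_P\kappa_P/\Gamma=O(K/\Lambda)$. Call $i\in\mathcal R$ a *target* if $|\widehat x_{P\cup\{i\}}|\ge1/2$ and $\lambda_{P\cup\{i\}}\le\Gamma$.

We show that a round that starts with $h\ge\kappa_P/\Gamma$ targets removes at least $h/(4\Gamma^2)$ of them with probability at least $1/(4\Gamma^3)$. After $\Gamma^7$ rounds, the expected number of targets is then at most $\kappa_P/\Gamma+ne^{-\Gamma^2/16}$. Summing over $P$ will prove the lemma.

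*A good base point.* Let $a$ be the number of targets with $|z_i|\ge1/4$, and let $\ell(\mu)=\sum_{i\in\mathcal R}\min(1,z_i^2/\mu^2)$. Claim 8 gives $\mathbb Ea\ge2h/\Gamma^2$, and (3) gives $\mathbb E\ell(\mu_*)\le\kappa_P\le\Gamma h$. So with probability at least $1/(2\Gamma^2)$,
$$a\ge h/\Gamma^2\qquad\text{and}\qquad\ell(\mu_*)\le\Gamma^4h .$$

For such a $t$, some power of two $\mu\in[\mu_*,1/8]$ has $\ell(\mu)\le2\ell(2\mu)$. Otherwise $\ell(\mu_*)\ge\Gamma^7\ell(1/4)/8>\Gamma^4h$. Let $n_\mu$ count the entries of magnitude at least $\mu$. Smaller entries contribute four times as much to $\ell(\mu)$ as to $\ell(2\mu)$, so $\ell(\mu)\le3n_\mu$.

We have $n_\mu\ge a\ge\kappa_P/\Gamma^3\ge B$. So with probability at least $1/\Gamma$, the chosen $R$ satisfies $B\le n_\mu/R<2B$. Such an $R$ is at least $R_0=\kappa_P/(2B\Gamma^3)$.

*An ideal round.* Fix such $t$ and $R$. Imagine processing every class, with each answer that is too inaccurate replaced by the exact sum. By Chernoff's bound, with probability $1-o(1)$ a class contributes at most $12B$ to $\ell(\mu)$ and contains at least $B/2$ entries of magnitude at least $\mu$. This remains true given that the class contains a specified index.

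By Lemma 11, a class gives fewer than $B/4$ acceptances with probability at most $0.03$. These failure events are exchangeable, so their running averages form a reverse martingale. By Doob's inequality, all running averages stay below $1/4$ with probability at least $0.88$. By Markov's inequality, with probability at least $0.96$, half of the $a$ targets are accepted in classes that contribute at most $12B$ to $\ell(\mu)$.

*The real round.* For every $R\ge R_0$ we have $\sqrt{\lambda_P}/R\le2B\Gamma^3K^{-\gamma/4}$. Claim 12, which averages over $t$, then bounds the probability of corruption by $\Lambda^{O(1)}B^{39}K^{-\gamma/4}\le\Gamma^{-11}$. By Doob's inequality again, the running fraction of corrupted classes stays below $\Gamma^{-7}$, except with probability $\Gamma^{-4}$.

All these events hold together with probability at least $0.4\Gamma^{-3}-\Gamma^{-4}\ge1/(4\Gamma^3)$. The real and ideal rounds agree on uncorrupted classes, so the real round does not end early. Corruption costs at most $12BR\Gamma^{-7}\le12h\Gamma^{-3}\le a/4$ of the targets counted above. Hence at least $a/4\ge h/(4\Gamma^2)$ targets are removed. ∎

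### 4.5 Location

There are too many possible prefixes to list them all. We handle those shared by many large coefficients by sampling, and shrink the rest by merging variables.

**Lemma 14.** *There is a procedure* LOCATE$(x,K)$ *that makes $O(Q(K))$ queries and returns a list of frequencies of weight at most $d$, of expected size $O(K)$. Suppose $\lambda(x)\le K$, and let $\mathcal H$ be any fixed family of frequencies with $|f|\le d$ and $|\widehat x_f|\ge1$. Then the list contains $\Omega(|\mathcal H|)-O(K/\Lambda)$ members of $\mathcal H$ in expectation.*

*Proof.* We always list $\emptyset$. Put $\gamma_s=(64d^2)^{-s}$ and $\mathcal H_Z=\{f\in\mathcal H:f\supseteq Z\}$. Call $Z$ *popular* if $Z=\emptyset$ or $|\mathcal H_Z|\ge K^{\gamma_{|Z|}}$.

*Sampling popular sets.* Let $\mathcal K_0=\{\emptyset\}$. For $1\le s<d$, put each element into a set $U$ independently with probability $\theta=K^{-\gamma_s/(2d)}$. Run the full filter, with load bound $\Lambda\theta K$, on $\frac12(x(t)-x(t+U))$. This function keeps exactly the frequencies that meet $U$ an odd number of times. Let $\mathcal K_s$ consist of the $s$-subsets of the returned frequencies. Empty it if its size exceeds $K^{1-\gamma_s/(4d)}$, which has probability $o(1)$.

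The sampled function has expected load at most $D\theta K$, so the load bound holds with probability $1-o(1)$. If an $s$-set $S$ is popular, the members of $\mathcal H_S$ cover at least $K^{\gamma_s/d}-1$ elements outside $S$. Fix a member containing each such element. With probability $1-o(1)$, $U$ contains one of these elements, and the member fixed for the first one meets $U$ nowhere else. Hence $S\in\mathcal K_s$ with probability at least $1/2$.

*Merging variables.* Do the following for all $0\le s<m\le d$. Put $N=\lfloor K^{\gamma_s/(8d^2)}\rfloor$ and color $[n]$ randomly with $m$ colors. Call $f$ *colorful* if it has exactly one element $f_j$ of each color $j$. A *trial* consists of one independent *run* for each color $j>s$:

1. Keep the variables of colors $1,\dots,s$ and $j$. Give every other variable a uniform label in $[N]$ and a uniform bit $b_i$. Substitute $t_i=y_{\text{color}(i),\text{label}(i)}+b_i$. This defines a function $q$ of degree at most $D$ on at most $n$ variables. Each frequency of $x$ has an *image* among the frequencies of $q$.
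2. Call EXTEND on $q$ with load bound $10K$. A prefix is a member of $\mathcal K_s$ with colors $1,\dots,s$, together with one label of each merged color. There are at most $K^{1-\gamma_s/(8d)}$ prefixes. Keep only the returned sets whose added element has color $j$.
3. Group these sets by their unmerged part, and delete every group of more than $N^{1/4}$ sets.

A colorful $f$ *passes* the trial if its image survives in every run. We list the colorful sets that pass $r$ independent trials, for a large constant $r$. The total cost is $O(Q(K))$.

*Members of $\mathcal H$ are listed.* Call $f\in\mathcal H$ *typical* if $\lambda_Z(x)\le\Gamma|\mathcal H_Z|$ for all $Z\subseteq f$. By (2), at most $K/\Lambda$ members are not typical. Fix a nonempty typical $f$ and a largest popular proper subset $S$. Take $m=|f|$ and $s=|S|$. With constant probability, $S\in\mathcal K_s$, $f$ is colorful and $S=\{f_1,\dots,f_s\}$.

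Given this, call the run for color $j$ *good for $f$* if:

- $\lambda(q)\le10K$;
- the image of $f$ has coefficient of magnitude at least $1/2$, and is not the image of another member of $\mathcal H$;
- the image lies in the set $\mathcal F$ of that run;
- the group of $Z=S\cup\{f_j\}$ is not deleted.

By (3), $\mathbb E\lambda(q)\le K$ and $\mathbb E\lambda_Z(q)\le\lambda_Z(x)$. If $Z=f$, nothing is merged, and the second and fourth conditions are automatic.

Otherwise $Z$ is not popular, so $\lambda_Z(x)\le\Gamma K^{\gamma_{s+1}}=O(\Gamma N^{1/8})$. Another frequency can share the image of $f$ only if it contains $Z$, and it then does so with probability at most $2D/N$. By (3), the second condition fails with probability $o(1)$. By Lemma 13 and the degree bound, the group of $Z$ has expected size at most $\Lambda^{O(1)}\lambda_Z(x)=o(N^{1/4})$. So the fourth condition also fails with probability $o(1)$.

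By Markov's inequality and Lemma 9, each run is therefore good with probability at least $1/2$. All runs are good with constant probability. If they are all good and $f$ is not listed, then its image is one of the sets missed in Lemma 13. Distinct such $f$ have distinct images in that run, so their expected number is $O(K/\Lambda)$.

*The list is short.* Fix the coloring and $\mathcal K_s$, and let $p(f)$ be the probability that $f$ passes a trial. A passing set is determined by its images in at most $d$ lists of size $O(K)$. Hence $\sum_fp(f)=O(K^d)$.

Consider the run for color $m$. Let $g_Z\le N^{1/4}$ be the expected size of the surviving group of $Z$, so that $\sum_Zg_Z=O(K)$. Let $X_Z$ be the family of colorful $f\supseteq Z$ with $p(f)\ge2N^{-1/4}$. Two of its members share an image with probability at most $1/N$. So every $X\subseteq X_Z$ satisfies
$$\sum_{f\in X}p(f)\le g_Z+|X|^2/N .$$
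This is impossible for $|X|=\lceil\sqrt N\rceil$, so $|X_Z|\le\sqrt N$. Taking $X=X_Z$ now gives $\sum_{f\in X_Z}p(f)\le2g_Z$. The expected list size is therefore
$$\sum_fp(f)^r\le O(K)+(2N^{-1/4})^{r-1}O(K^d)=O(K).\qquad∎$$

### 4.6 Iterative peeling

We finish with the usual geometric reduction of sparsity [6, 1].

**Proof of Theorem 3:** We may assume $k\le(n+1)^d$. Let $k_1=k$, $k_{r+1}=\lfloor3k_r/4\rfloor$ and $\delta_r=\delta/(40r^2)$. In stage $r$, let $y$ be $x$ minus the current estimate, and put $E=\mathrm{Err}(\widehat y,k_r,d)$. With probability at least $1-2\delta_r$, we will find $y'$ of degree at most $d$ such that
$$\mathrm{Err}(\widehat y-\widehat{y'},k_{r+1},d)\le(1+2\delta_r)E.\tag{6}$$
We add $y'$ to the estimate and stop when $k_r=0$. This solves problem (1), since $\prod_r(1+2\delta_r)\le1+\delta$ and $\sum_r2\delta_r\le1/10$.

For the analysis only, scale $y$ so that $E=k_r/\delta_r$. If $E=0$, scale it instead so that every nonzero coefficient has magnitude at least $1$. In both cases $\lambda(y)\le K:=2k_r/\delta_r$. Call a head coefficient *large* if its magnitude is at least $1$. The other head coefficients have total squared magnitude at most $\delta_rE$.

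*Finding the frequencies.* In one *attempt*, hash $y$ into between $34K$ and $68K$ buckets. Let $\nu$ be $4/5$ of the magnitude of a uniformly chosen bucket. If $\nu>0$, run LOCATE or the full filter on $y/\nu$ with load bound $3K$. We use LOCATE exactly when $\Lambda\le k^c$ and $k_r\ge k/\log^2n$. In those stages $K\ge\sqrt k$ and $K/\Lambda=o(k_r)$.

Suppose more than $k_r/2$ large coefficients are still unlisted. With probability $\Omega(k_r/K)=\Omega(\delta_r)$, by (4), the chosen bucket contains exactly one of them, whose magnitude is at most their median, and the bucket error is below $1/4$. Then $\nu\ge3/5$, so $\lambda(y/\nu)\le3K$. Also, at least half of the unlisted large coefficients have magnitude at least $\nu$.

By Lemma 14 or Lemma 9, the attempt therefore lists $\Omega(\delta_rk_r)$ new large coefficients in expectation. After $O(\delta_r^{-2})$ attempts, at most $k_r/2$ remain unlisted, except with probability $\delta_r$. The union $\mathcal L$ of the lists has expected size $O(k_r\delta_r^{-3})$.

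*Estimating the coefficients.* Hash once more into $B=\Theta(k_r\delta_r^{-5})$ buckets, and set $\widehat{y'}_f=u^a(\sigma^\top f)\chi_f(a)$ for $f\in\mathcal L$. In expectation, at most $|\mathcal L|k_r/B$ members of $\mathcal L$ collide with another head frequency. The tail contributes total squared error at most $|\mathcal L|E/B$ in expectation. For a suitable constant in $B$, these two quantities are at most $k_r/4$ and $\delta_rE$, except with probability $\delta_r$.

The colliding and the unlisted large frequencies number at most $k_{r+1}$, and all have weight at most $d$. Excluding them gives (6).

**Query complexity:** Stage $r$ costs $O(r^{10}k_r(\log\Lambda+\log n/\log k))$ with LOCATE, and $O(r^{10}k_r\log n)$ with the full filter. Since $k_r\le(3/4)^{r-1}k$, the total is always $O(k\log n)$. The stages with $k_r<k/\log^2n$ cost $O(k)$ together. So when $\Lambda\le k^c$, the total is $O(k\log\Lambda+k\log n/\log k)$. ∎
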